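\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic,natbib,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OIO}{\mathrm{OIO}}
\newcommand{\OS}{\mathrm{OS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The Complexity of Outperformance Inverse Optimization]{The Complexity of Outperformance Inverse Optimization: A Dichotomy for Mixed-Integer Forward Problems}
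\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Outperformance inverse optimization asks for objective weights under which, at every observed state, the optimal solution dominates the agent's action componentwise. The known methods are local, and it has been open when such weights can be computed efficiently. We settle this for every finite family of bounded rational mixed-integer feasible regions from which the states are built. The problem is solvable in polynomial time if all regions are \emph{substitutable} (every efficient edge trades one component against one other) or all are \emph{weight-convex} (the weights admissible for an action form a convex set). In every other case it is NP-complete, and weights with small constant generalization error cannot be learned in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. For substitutable regions we give an ascending method that uses only the forward-problem oracle. When their exchange rates are unrestricted, the problem is equivalent to mean payoff games. Among 0-1 packing problems, the two tractable classes are exactly matroids and choices among disjoint bundles. Knapsack problems with three items and capacity two are already hard.
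\end{abstract}

\maketitle

\section{Introduction}

When decisions are modeled as solutions of an optimization problem, the constraints are often known while the objective is not. Inverse optimization recovers the objective from the decisions \citep{ahuja,chan}. Its basic algorithmic fact is that the weights making given decisions optimal form a convex cone, over which a forward solver can separate. The inverse problem is therefore tractable whenever the forward problem is \citep{ahuja}.

Reproducing the decisions is the wrong aim when they are suboptimal. \citet{kitaoka} proposed \emph{outperformance inverse optimization}, which asks for weights whose optimal solutions are at least as good as the observed actions in every component. That paper introduces a surrogate, the outperformance suboptimality (OS) loss, and minimizes it by gradient and difference-of-convex (DC) methods. It also proves that weights consistent with all observations generalize.

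This guarantee applies only once consistent weights have been found, and the methods may stop before finding them. The first question left open by \citet{kitaoka} is when and how the DC method can reach a global minimizer. The one case treated there is that of M$^\natural$-convex sets, where the uniform weight has OS loss $0$. This can be due to ties, so even in that case the solver need not return an outperforming solution.

In this paper, we determine the forward problems for which any polynomial-time method can succeed. Our contributions are as follows.

\textbf{Classification}\ \ For every finite family of feasible regions, outperformance inverse optimization is either solvable in polynomial time or NP-complete. There are exactly two sources of tractability, substitutability and convexity, and they cannot be mixed (Theorem~\ref{thm:main}).

\textbf{An ascending method}\ \ For substitutable regions, it suffices to raise the weight of any component that falls short. On M$^\natural$-convex sets in dimension $d$, this reaches a consistent weight after at most $d(d-1)$ updates. With unrestricted exchange rates, the substitutable case is equivalent to mean payoff games (\S\ref{sec:method}).

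\textbf{The OS loss and the generalization error}\ \ We classify the finite families for which, on realizable data, a positive weight with OS loss $0$ can be computed in polynomial time. We do the same for weights with small generalization error (\S\ref{sec:loss}).

\textbf{Packing problems}\ \ For minor-closed classes of 0-1 packing problems, global minimization of the OS loss is tractable for matroids and for choices among disjoint bundles, and NP-hard otherwise. Knapsack, multi-cover, matching, and scheduling with release times are hard already when each state involves at most four components (\S\ref{sec:examples}).

\section{Related work}

\paragraph{\emph{Complexity of inverse optimization}}
Inverse optimization for mixed-integer linear programs (MILPs) is coNP-complete \citep{bulut}. In \emph{partial} inverse optimization, an optimal solution must contain prescribed elements, which for 0-1 problems is a dominance constraint. With bounds or a norm on the change of weights, this is NP-hard for shortest paths, assignments and cuts \citep{lai,gassner}, and several variants are tractable for matroids \citep{lai,berczi}. \citet{grune} prove $\Sigma_2^P$-completeness for a large class of NP-hard forward problems. These results concern one forward instance of growing size. Our hard instances have no bounds and no norm, and each of their forward problems has constant size.

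\paragraph{\emph{Constraint satisfaction}}
Classifying a problem by its allowed constraints goes back to \citet{schaefer}. The closest result is that of \citet{bjo}: if the relations $x+y=z$, $x\le y$ and $x=1$ are available, then adding a semilinear relation that is not essentially convex gives an NP-hard problem. We use their idea of turning a gap in a line segment into a Boolean variable. Their theorem does not apply here, because observations provide neither equations nor constants. Indeed, our substitutable case is nonconvex and tractable. That case belongs to the theory of constraints closed under minimum or maximum \citep{bk,bm}, whose connection with mean payoff games is well known \citep{mss,bezem,agg}.

\paragraph{\emph{Substitutes}}
Ascending adjustment under gross substitutes is due to \citet{kelso}, and the description of substitutes by edge directions to \citet{baldwin}. Our method combines these ideas with the lifting argument used for energy games \citep{brim}. \citet{oki} learn from optimal actions in M-convex sets, allowing a bounded number of corrupted rounds. Here every action may be suboptimal.

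\paragraph{\emph{Position of this paper}}
To our knowledge, no hardness result was known for outperformance inverse optimization, and no polynomial-time method was known to find consistent weights for a nonconvex class. The main new step is that a single efficient edge that changes three components suffices to simulate every translation-invariant strict linear inequality (Lemma~\ref{lem:simulation}). This is what rules out a third tractable class.

\section{Problem setting}
\label{sec:setting}

A \emph{region} is a nonempty finite union of rational polytopes $\X\subset\R^k$, such as the feasible set of a bounded MILP with rational data. An \emph{observation} is a pair $(\X,x)$ of a region, which represents the state, and a rational action $x\in\X$. A \emph{weight} is a vector $\theta\in\R^k_{\ge0}$. It is \emph{positive} if all its entries are. The forward-problem oracle returns a maximizer $x^*(\theta,\X)$ of $\ip{\theta}{\cdot}$ over $\X$. Inequalities between vectors are componentwise, $e_i$ is the $i$th unit vector, and $\Delta^{d-1}$ is the probability simplex.

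\begin{definition}[\citealp{kitaoka}]
A weight $\theta$ is \emph{consistent} with $(\X,x)$ if $\ip{\theta}{\cdot}$ has a unique maximizer $v$ over $\X$ and $v\ge x$. The \emph{OS loss} is
\[
\ell^{\OS}(\theta;x,\X):=\max_{y\in\X}\ip{\theta}{y}-\max_{y\in\X,\;y\ge x}\ip{\theta}{y},
\]
and $\bar\ell^{\OS}$ denotes its mean over the observations.
\end{definition}

The OS loss is $0$ exactly when some maximizer dominates $x$. Consistency is preserved by scaling and by small perturbations. Hence, if finitely many observations have a consistent weight, they have a positive one in the simplex that avoids any given finite set of hyperplanes.

Let $V(\X)$ be the finite set of \emph{efficient vertices}, that is, of points that are the unique maximizer for some positive weight. For $v\in V(\X)$, put
\[
C(v):=\{\theta\in\R^k_{\ge0}\mid \ip{\theta}{v-w}\ge0\ \text{for all }w\in V(\X)\}.
\]

\begin{remark}
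\label{rem:cones}
Every face of the optimal face of $\Conv\X$ at a positive weight is itself the optimal face at a nearby positive weight. It follows that the interior $\inte C(v)$ is the set of positive weights whose unique maximizer is $v$. By continuity, $C(v)$ is the set of all weights for which $v$ is optimal. No other point of $\X$ dominates $v$, so $\ell^{\OS}(\theta;v,\X)=0$ if and only if $\theta\in C(v)$.
\end{remark}

A state need not involve all $d$ components. For example, a knapsack instance may offer only some of the items. Let $I$ be a tuple of $k$ distinct indices in $\{1,\dots,d\}$. To \emph{place} an observation in $\R^k$ on $I$ means to embed it in the coordinates $I$ of $\R^d$ and set the other coordinates to $0$. Consistency and the OS loss then depend only on the subvector $\theta_I$.

\begin{definition}
Let $\Gamma$ be a set of regions, possibly of different dimensions. An instance of $\OIO(\Gamma)$ is a list of $N$ observations placed in $\R^d$, each with a region from $\Gamma$. The task is to find a weight in $\Delta^{d-1}$ consistent with all of them, or to report that none exists. The instance is \emph{realizable} if such a weight exists.
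\end{definition}

Observations may be repeated, and $d$ is given in unary. Unless oracle access is specified, a region is given by the list $V(\X)$. For finite $\Gamma$ the representation does not matter.

\section{Classification}
\label{sec:classification}

An \emph{edge direction} of $\X$ is a vector $v-w\neq0$ such that the segment $[v,w]$ is the optimal face of $\Conv\X$ for some positive weight. It is orthogonal to that weight, so it has entries of both signs.

\begin{definition}
Let $\X$ be a region.
\begin{enumerate}
\item $\X$ is \emph{substitutable} if every edge direction $a$ has exactly two nonzero entries $a_i,a_j$. The numbers $|a_i/a_j|$ and $|a_j/a_i|$ are its \emph{exchange rates}.
\item $\X$ is \emph{weight-convex} if, for every $x\in\X$, the set
\[
K(\X,x):=\bigcup_{v\in V(\X),\;v\ge x}C(v)
\]
is convex.
\item $\X$ is \emph{balanced} if all its efficient vertices have the same sum of entries.
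\end{enumerate}
\end{definition}

\begin{example}
\label{ex:knapsack}
Consider the knapsack regions
\begin{align*}
\T&:=\{x\in\{0,1\}^3\mid x_1+x_2+2x_3\le2\},\\
\U&:=\{x\in\{0,1\}^3\mid x_1+x_2+x_3\le2\}.
\end{align*}
We have $V(\T)=\{(1,1,0),(0,0,1)\}$, so $\T$ is weight-convex but neither substitutable nor balanced. The region $\U$ is substitutable. It is not weight-convex, since $K(\U,e_1)=\{\theta\ge0\mid\theta_1\ge\min(\theta_2,\theta_3)\}$.
\end{example}

Our main result is as follows.

\begin{theorem}[Classification]
\label{thm:main}
Let $\Gamma$ be any set of regions.
\begin{enumerate}
\item If all regions of $\Gamma$ are weight-convex, then $\OIO(\Gamma)$ is solvable in polynomial time.
\item If all regions of $\Gamma$ are substitutable, then $\OIO(\Gamma)$ reduces in polynomial time to mean payoff games. It is solvable in polynomial time if $\Gamma$ has finitely many exchange rates.
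\item In every other case, deciding realizability is NP-complete. Moreover, for some $\varepsilon_\Gamma>0$, it is NP-hard to distinguish realizable instances from instances in which every weight is inconsistent with at least $\varepsilon_\Gamma N$ observations.
\end{enumerate}
In particular, if $\Gamma$ is finite and $\mathrm P\ne\mathrm{NP}$, then $\OIO(\Gamma)$ is solvable in polynomial time if and only if all its regions are weight-convex or all are substitutable.
\end{theorem}

For example, $\OIO(\{\T\})$ and $\OIO(\{\U\})$ are tractable, while $\OIO(\{\T,\U\})$ is NP-complete. Part (3) is proved in Appendix~\ref{app:hard} and part (1) in Appendix~\ref{app:easy}. Part (2) follows from Theorems~\ref{thm:ascending} and~\ref{thm:mpg}.

The difficulty in part (3) is that we know only one edge direction with three or more nonzero entries, and it may be relevant only in a tiny cone of weights. Observing the two ends of this edge lets us compare small differences of nearby weights. Summing these comparisons over a two-dimensional grid gives arbitrary linear inequalities whose coefficients sum to zero. Such inequalities cannot fix the origin, so they cannot hold a weight at the place where a set $K(\X,x)$ fails to be convex. We therefore add observations that force the corners of a box into a forbidden cone $C(u)$, and exclude weights by their position relative to this box.

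\section{Proposed method}
\label{sec:method}

\subsection{The ascending method}

Suppose that all observed regions are substitutable. Let $\Lambda$ be a nonempty finite set of positive rationals that is closed under inversion and contains their exchange rates. A positive weight is \emph{generic} if $\theta_i\ne\lambda\theta_j$ for all $i\ne j$ and $\lambda\in\Lambda$. A \emph{chamber} is a connected component of the set of generic weights. The next lemma is the gross substitutes property in our setting \citep[cf.][]{baldwin}.

\begin{lemma}
\label{lem:substitutes}
Let $\X$ be substitutable with exchange rates in $\Lambda$.
\begin{enumerate}
\item The maximizer over $\X$ is unique at generic weights and constant on each chamber.
\item If $\theta\le\theta'$ are generic and $\theta_i=\theta'_i$, then $x_i^*(\theta,\X)\ge x_i^*(\theta',\X)$.
\end{enumerate}
\end{lemma}

Thus raising other weights never repairs a shortfall in component $i$, and we may safely raise $\theta_i$. To avoid ties and bound the number of steps, we move along a fixed grid. Let the integer $H\ge2$ bound the numerators and denominators in $\Lambda$, and put
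\begin{equation}
\label{eq:grid}
\omega:=1+\frac1{d^2H^{2d}},\qquad
G:=\{\omega^{dl}\lambda_1\cdots\lambda_l\mid 0\le l\le d-1,\ \lambda_1,\dots,\lambda_l\in\Lambda\}.
\end{equation}
Counting the multiplicity of each $\lambda$ gives $|G|\le d^{|\Lambda|}$.

\begin{algorithm}[ht]
\caption{Ascending method}
\label{alg:ascending}
\begin{algorithmic}[1]
\REQUIRE Observations $(\X^n,x^n)_{n=1}^N$ in $\R^d$, forward-problem oracle, $\Lambda$
\STATE $g_i\gets\min G$ and $\theta_i\gets\omega^ig_i$ for $i=1,\dots,d$
\WHILE{$x_i^*(\theta,\X^n)<x^n_i$ for some $n$ and $i$}
\STATE If $g_i=\max G$, report that no consistent weight exists and stop
\STATE Replace $g_i$ by the next larger element of $G$, and set $\theta_i\gets\omega^ig_i$
\ENDWHILE
\RETURN $\theta/\|\theta\|_1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global convergence]
\label{thm:ascending}
Algorithm~\ref{alg:ascending} returns a consistent weight if one exists, and otherwise reports that none does. It makes at most $d(d^{|\Lambda|}-1)$ updates and $Nd^{|\Lambda|+1}$ oracle calls, at weights whose bit length is polynomial in $d$ and $\log H$. For bounded M$^\natural$-convex sets one can take $\Lambda=\{1\}$, which gives at most $d(d-1)$ updates.
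\end{theorem}

The proofs are given in Appendix~\ref{app:easy}. The regions may involve all $d$ components and have exponentially many vertices, and no margin is assumed.

\subsection{Unrestricted exchange rates}

When the exchange rates are part of the input, the problem coincides with a classical one.

\begin{theorem}
\label{thm:mpg}
Let $\Gamma$ be the set of all substitutable regions. Then $\OIO(\Gamma)$ is equivalent to mean payoff games under polynomial-time Turing reductions. The same holds for the set of fractional knapsack regions with at most three items.
\end{theorem}

The proof is given in Appendix~\ref{app:mpg}. Recent preprints announce a quasipolynomial algorithm \citep{openai} and polynomial bounds \citep{mpgpoly} for mean payoff games. Any such bound transfers to Theorem~\ref{thm:main}(2), and a polynomial bound extends the dichotomy to all infinite $\Gamma$. None of our proofs uses these preprints.

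\section{The OS loss and the generalization error}
\label{sec:loss}

Since the OS loss tolerates ties, its classification has one more tractable case.

\begin{theorem}[Minimization of the OS loss]
\label{thm:os}
Let $\Gamma$ be finite.
\begin{enumerate}
\item If all regions are weight-convex, or all are substitutable, or all are balanced, then a positive weight with $\bar\ell^{\OS}=0$ can be computed in polynomial time on every realizable instance.
\item In every other case, it is NP-hard to distinguish realizable instances from those in which $\bar\ell^{\OS}>0$ at every positive weight.
\item If $\Gamma$ contains $\T$ and a region that is not weight-convex, then it is NP-hard to distinguish realizable instances from those in which $\bar\ell^{\OS}>0$ on all of $\Delta^{d-1}$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:hard}. In case (3), unless $\mathrm P=\mathrm{NP}$, no polynomial-time variant of the DC or gradient methods approximates the minimum OS loss within any factor. For balanced families that fall under Theorem~\ref{thm:main}(3), the surrogate is easy to minimize on realizable data, although the original problem is NP-hard.

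Now let the observations be i.i.d. The generalization error $\mathrm{GE}(\theta)$ is the probability that $\theta$ is inconsistent with a new observation. A distribution is \emph{realizable} if $\mathrm{GE}(\theta^*)=0$ for some $\theta^*\in\Delta^{d-1}$.

\begin{corollary}
\label{cor:learning}
Let $\Gamma$ be finite, and consider realizable distributions of observations placed in $\R^d$. In cases (1) and (2) of Theorem~\ref{thm:main}, a weight with $\mathrm{GE}\le\varepsilon$ can be computed with probability $1-\beta$, in time polynomial in $d$, $1/\varepsilon$, $\log(1/\beta)$ and the size of an observation. In case (3), unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner returns a weight with $\mathrm{GE}<\varepsilon_\Gamma$ with probability at least $1/2$ on all these distributions.
\end{corollary}

This lower bound concerns learners that return a weight. For regions of growing size, hardness can persist without that requirement.

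\begin{proposition}
\label{prop:improper}
Consider realizable distributions in which each region is the set of matchings of a given bipartite graph. Suppose that, on all of them, a polynomial-time learner returns with high probability a polynomial-time rule that maps graphs to matchings and dominates the agent's action with probability at least $2/3$. Then Blum integers can be factored in probabilistic polynomial time.
\end{proposition}

Both statements are proved in Appendix~\ref{app:consequences}.

\section{Packing problems and examples}
\label{sec:examples}

A \emph{packing region} is a nonempty subset of $\{0,1\}^k$ that, viewed as a family of sets, is closed under taking subsets. Its \emph{minors} are obtained by fixing some variables to feasible values and dropping them. It is a \emph{bundle region} if the elements occurring in feasible sets can be partitioned into groups, and each group into bundles, so that a set of these elements is feasible exactly when it meets at most one bundle of each group.

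\begin{theorem}
\label{thm:packing}
A packing region is substitutable if and only if it is a matroid, and weight-convex if and only if it is a bundle region. Let $\Gamma$ be a set of packing regions.
\begin{enumerate}
\item If all its members are matroids or all are bundle regions, then $\OIO(\Gamma)$ can be solved in polynomial time with the forward-problem oracle. So can the global minimization of $\bar\ell^{\OS}$ over $\Delta^{d-1}$, on arbitrary data.
\item Otherwise, deciding realizability is NP-complete. If $\Gamma$ is also closed under minors, then deciding whether $\min_{\Delta^{d-1}}\bar\ell^{\OS}=0$ is NP-hard.
\end{enumerate}
\end{theorem}

Thus, apart from bundle regions, the tractable packing problems are exactly those that the greedy algorithm solves. Table~\ref{tab:examples} lists specific forward problems. The theorem and the table are verified in Appendix~\ref{app:consequences}.

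\begin{table}[ht]
\centering
\small
\caption{Complexity of outperformance inverse optimization. Scheduling means minimizing the weighted sum of completion times on one machine.}
\label{tab:examples}
\begin{tabular}{ll}
\toprule
Forward problem at each state & Complexity\\
\midrule
M$^\natural$-convex sets, including matroids & polynomial\\
Bundle regions & polynomial\\
Fractional knapsack, bounded integer sizes & polynomial\\
Scheduling, no release times, bounded integer lengths & polynomial\\
Fractional knapsack, at most three items, arbitrary sizes & mean payoff games\\
0-1 knapsack, three items, capacity two & NP-complete\\
Multi-cover, three words & NP-complete\\
Matchings of a path with four edges & NP-complete\\
Scheduling with release times, three jobs & NP-complete\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

In this paper, we classified forward problems by the complexity of outperforming an agent. In contrast to classical inverse optimization, an efficient forward solver is not enough. For a finite family of regions, either the admissible weights are convex, or the components are substitutes and an ascending method succeeds, or the problem is NP-complete.

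Two questions remain. The first concerns data that are not realizable, for which we classified the minimization of the OS loss only for minor-closed classes of packing problems. The second concerns random data. Our lower bounds are worst-case, and it would be useful to know whether random degradation of optimal actions, as in the knapsack experiments of \citet{kitaoka}, makes the hard families tractable.

\appendix

\section{Proofs of the hardness results}
\label{app:hard}

\subsection{Simulation of linear inequalities}

A weight \emph{fits} a list of observations if each of them has OS loss $0$. Every consistent weight fits. A \emph{gadget} is a finite list of placed observations whose indices are divided into $m$ \emph{terminals} and some \emph{private} indices. Each use of a gadget has new private indices.

\begin{definition}
Let $c\in\mathbb Q^m$ and $S\subseteq\R^m_{>0}$. A gadget \emph{implements} $\ip ct>0$ on $S$ if the following hold.
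\begin{description}
\item[(G1)] The terminal values $t$ of every weight that fits the gadget satisfy $\ip ct\ge0$. The inequality is strict if the weight is consistent.
\item[(G2)] Every $t\in S$ with $\ip ct>0$ extends to a positive weight consistent with the gadget.
\end{description}
\end{definition}

Note that (G1) is required for all weights, and only (G2) depends on $S$.

\begin{lemma}[Simulation]
\label{lem:simulation}
Let $\X\subset\R^k$ be a region that is not substitutable. Let $c\in\mathbb Q^m\setminus\{0\}$ satisfy $\sum_jc_j=0$, and let $J\subset(0,\infty)$ be a compact interval. Then some gadget using only the region $\X$ implements $\ip ct>0$ on $J^m$.
\end{lemma}

\begin{proof}
In this proof, one letter denotes both an index and its weight, and $|J|$ is the length of $J$.

Choose a positive weight $p$ whose optimal face is a segment $[v,w]$ such that $a:=v-w$ has at least three nonzero entries. Two of these have the same sign. After renumbering the coordinates and possibly exchanging $v$ and $w$, we have $a_1,a_2>0$ and $a_3\ne0$. Let $W$ be the open cone of positive weights for which both $v$ and $w$ are strictly better than all other efficient vertices. Then $p\in W$ and $\ip ap=0$. A point $\theta\in W$ lies in $\inte C(v)$ if $\ip a\theta>0$, and in $\inte C(w)$ if $\ip a\theta<0$.

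\emph{Step 1 (a link).}
The link has terminals $(s,s',t,t')$ and private indices $r=(r_3,\dots,r_k)$. It consists of $(\X,v)$ placed on $(s',t,r)$ and $(\X,w)$ placed on $(s,t',r)$. With $R:=\sum_{j\ge3}a_jr_j$, Remark~\ref{rem:cones} shows that a fitting weight satisfies
\[
a_1s'+a_2t+R\ \ge\ 0\ \ge\ a_1s+a_2t'+R,
\]
and that a consistent weight satisfies both inequalities strictly. This gives (G1) for
\begin{equation}
\label{eq:link}
a_1(s'-s)>a_2(t'-t).
\end{equation}
Conversely, suppose that \eqref{eq:link} holds. Put $r_j=p_j$ for $j\ge4$, and choose $r_3$ so that
\[
R=-\tfrac12\bigl(a_1(s+s')+a_2(t+t')\bigr).
\]
Then $\ip a{(s',t,r)}>0>\ip a{(s,t',r)}$. The value $r_3$ depends continuously on the terminals, and equals $p_3$ at $\bar p:=(p_1,p_1,p_2,p_2)$. Hence there is $\rho>0$ such that both points lie in $W$ whenever the terminals are within $\rho$ of $\bar p$ in the maximum norm. By scaling, (G2) holds whenever the terminals are within $\sigma\rho$ of $\sigma\bar p$ for some $\sigma>0$.

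\emph{Step 2 (nearby differences).}
We implement
\begin{equation}
\label{eq:four}
y_1-y_2>y_3-y_4
\end{equation}
on those points of $J^4$ whose entries differ by at most
\[
\eta:=\frac{\rho\min J}{p_1\max(1,a_1/a_2)}.
\]
Take private indices $t,t'$ and links on $(y_2,y_1,t,t')$ and $(y_3,y_4,t',t)$. Together they express
\[
a_1(y_1-y_2)>a_2(t'-t)>a_1(y_3-y_4),
\]
which gives (G1). For (G2), put
\[
\sigma=\frac{y_1}{p_1},\qquad t=\sigma p_2,\qquad t'=t+\frac{a_1}{2a_2}(y_1-y_2+y_3-y_4).
\]
Both strict inequalities then hold. The terminals of both links are within $\max(1,a_1/a_2)\eta\le\sigma\rho$ of $\sigma\bar p$, so Step 1 applies.

\emph{Step 3 (arbitrary differences).}
We implement \eqref{eq:four} on all of $J^4$. Choose a positive integer $M\ge2|J|/\eta$. Take indices $g_{ij}$ for $0\le i,j\le M$, with corners
\[
g_{00}=y_1,\qquad g_{M0}=y_2,\qquad g_{0M}=y_3,\qquad g_{MM}=y_4,
\]
and all others private. For $0\le i,j<M$, use the gadget of Step 2 for
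\[
g_{ij}-g_{i+1,j}-g_{i,j+1}+g_{i+1,j+1}>0.
\]
The left-hand sides sum to $y_1-y_2-y_3+y_4$, which gives (G1). For (G2), let $g_{ij}$ be the bilinear interpolation of the four corners at $(i/M,j/M)$. All values lie in $J$, and the four values of a cell differ by at most $2|J|/M\le\eta$. Every left-hand side equals $(y_1-y_2-y_3+y_4)/M^2>0$, so Step 2 applies to every cell.

\emph{Step 4 (general coefficients).}
Scale $c$ so that its entries are even integers. Since they sum to $0$, we can write $\ip ct=\sum_{j=1}^L(y_j^+-y_j^-)$ with $L\ge2$. Here each $y_j^+$ is a terminal with a positive coefficient, and each $y_j^-$ is one with a negative coefficient. Take private indices $f_0,\dots,f_{L-1}$ and put $f_L:=f_0$. For $j=1,\dots,L$, the inequality
\[
y_j^+-y_j^->f_j-f_{j-1}
\]
involves four distinct indices. Implement it by Step 3 for the interval $J':=[\min J,\min J+4L|J|]\supseteq J$. Summation over $j$ gives (G1). For (G2), put
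\[
f_0=\min J+2L|J|,\qquad f_j=f_{j-1}+y_j^+-y_j^--\ip ct/L.
\]
Then $f_L=f_0$ and all the inequalities are strict. Each increment has absolute value at most $2|J|$, so every $f_j$ lies in $J'$.
\end{proof}

\subsection{Tests obtained from nonconvexity}

Let $\Y\subset\R^h$ be a region that is not weight-convex, and fix $z\in\Y$ such that $K:=K(\Y,z)$ is not convex. We may take $z$ rational, because the points of $\Y$ dominated by the same efficient vertices as $z$ are described by rational linear inequalities. The open set $D:=\bigcup_{v\ge z}\inte C(v)$, where $v$ ranges over $V(\Y)$, is dense in $K$. Its points are consistent with $(\Y,z)$.

For $q^0,q^1\in\R^h$ and $\tau\in\R$, write $q^\tau:=(1-\tau)q^0+\tau q^1$. A \emph{test} consists of rational points $q^0,q^1\in D$, a rational point $\bar q$, a rational $\delta>0$, and $u\in V(\Y)$, such that
\[
u\not\ge z,\qquad \bar q+[-3\delta,3\delta]^h\subset\inte C(u).
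\]
The test \emph{covers} $\tau$ if $\|q^\tau-\bar q\|_\infty<\delta$.

\begin{lemma}
\label{lem:tests}
Finitely many tests cover $[1/4,3/4]$.
\end{lemma}

\begin{proof}
Fix $\tau\in[1/4,3/4]$. Since $K$ is closed and not convex, some open segment is disjoint from $K$ and has both endpoints in $K$. Hence the open set $\{(q^0,q^1)\in D^2\mid q^\tau\notin K\}$ is nonempty. It contains a rational pair for which $q^\tau$ is orthogonal to no difference of two distinct efficient vertices. As $q^\tau$ is positive, it lies in $\inte C(u)$ for some $u\in V(\Y)$, and $u\not\ge z$ because $q^\tau\notin K$. A small rational $\delta$ and a rational $\bar q$ close to $q^\tau$ complete a test covering $\tau$. Each test covers an open set, so compactness gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(3)}

For membership in NP, guess an efficient vertex dominating each action. Then check by linear programming that the interiors of the corresponding cones intersect.

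For hardness, fix $\X\in\Gamma$ that is not substitutable, $\Y\in\Gamma$ that is not weight-convex, and the tests of Lemma~\ref{lem:tests}. Fix a compact interval $J\subset(0,\infty)$ containing $1$, $2$, and, for every test, all entries of $q^0$, $q^1$ and the points of $\bar q+[-3\delta,3\delta]^h$. We reduce from 3SAT with three distinct variables per clause. By \citet{hastad}, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a tenth of the clauses.

\emph{Step 1 (normalized weights).}
Take two reference indices $o,o'$, and one index $b_\xi$ for each variable $\xi$. Put $\mu:=\theta_{o'}-\theta_o$. When $\mu>0$, define
\[
\hat\theta_i:=1+\frac{\theta_i-\theta_o}{\mu},\qquad \tau_\xi:=\hat\theta_{b_\xi}-1.
\]
The \emph{value} of the literal $\xi$ is $\tau_\xi$, and that of $\neg\xi$ is $1-\tau_\xi$. To \emph{impose} a nonconstant rational inequality $\sum_i\gamma_i\hat\theta_i>\gamma_0$ on indices other than $o,o'$ means to add the gadget of Lemma~\ref{lem:simulation}, with the interval $J$, for
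\begin{equation}
\label{eq:impose}
\sum_i\gamma_i(\mu+\theta_i-\theta_o)-\gamma_0\mu>0.
\end{equation}
The lemma applies because the left-hand side is a nonzero linear form in $\theta$ whose coefficients sum to $0$.

\emph{Step 2 (construction).}
For each clause, form the following \emph{block} of observations. Different blocks share only the indices $o,o',b_\xi$.
\begin{enumerate}
\item[(a)] Add the gadget for $\mu>0$.
\item[(b)] For each test, take new indices $l_j,r_j$ for $j=1,\dots,h$. Impose $\hat\theta_{l_j}<\bar q_j-2\delta$ and $\hat\theta_{r_j}>\bar q_j+2\delta$. Place $(\Y,u)$ on each of the $2^h$ tuples in $\prod_j\{l_j,r_j\}$.
\item[(c)] For each test and each variable $\xi$ of the clause, take a tuple $I$ of $h$ new indices. Impose the $2h$ affine inequalities expressing $\|\hat\theta_I-q^{\tau_\xi}\|_\infty<\delta$, and place $(\Y,z)$ on $I$.
\item[(d)] Impose that the values of the three literals sum to more than $3/4$.
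\end{enumerate}
Up to renaming of indices there are only eight blocks, one for each sign pattern. Hence a block has at most $B$ observations for a constant $B$, and the construction takes polynomial time.

\emph{Step 3 (satisfiable formulas).}
Given a satisfying assignment, put $\theta_o=1$ and $\theta_{o'}=2$, so that $\hat\theta=\theta$. Put $\theta_{b_\xi}=2$ if $\xi$ is true and $\theta_{b_\xi}=1$ otherwise. In (b), put $\theta_{l_j}=\bar q_j-5\delta/2$ and $\theta_{r_j}=\bar q_j+5\delta/2$. In (c), put $\theta_I=q^{\tau_\xi}$, which is $q^0$ or $q^1$. These values lie in $J$, satisfy all imposed inequalities strictly, and are consistent with the observations $(\Y,u)$ and $(\Y,z)$. By (G2), they extend to a positive weight consistent with the whole instance.

\emph{Step 4 (decoding).}
Let $\theta$ be a weight with $\mu>0$, and declare $\xi$ true if $\tau_\xi>1/2$. We claim that this assignment satisfies every clause whose block $\theta$ fits. By (G1), all inequalities imposed in such a block hold weakly.

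Suppose that $\tau_\xi\in[1/4,3/4]$ for a variable of the clause. Take a test covering $\tau_\xi$, and the corresponding tuple $I$ in (c). Then $\|\hat\theta_I-\bar q\|_\infty<2\delta$. By (b) and $\mu>0$, the point $\theta_I$ lies in the interior of the box $\prod_j[\theta_{l_j},\theta_{r_j}]$. By Remark~\ref{rem:cones}, all corners of this box lie in the convex cone $C(u)$. Thus $\theta_I\in\inte C(u)$, and $u$ is the only maximizer over $\Y$. Since $u\not\ge z$, the observation $(\Y,z)$ on $I$ has positive OS loss, a contradiction.

Hence every false literal of the clause has value less than $1/4$. By (d), the three literals cannot all be false. This proves the claim.

\emph{Step 5 (the gap).}
Suppose that every assignment falsifies at least a tenth of the clauses, and let $\theta$ be any weight. If $\mu\le0$, then by (a) and (G1), $\theta$ is inconsistent with some observation in every block. If $\mu>0$, then by Step 4 this happens in at least a tenth of the blocks. There are at least $N/B$ blocks, so we may take $\varepsilon_\Gamma=1/(10B)$. \qed

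\subsection{Proof of Theorem~\ref{thm:os}}

(1) In the first two cases, the algorithms of Appendix~\ref{app:easy} return a positive consistent weight. In a balanced region, every efficient vertex is optimal for the uniform weight. In a realizable instance, every action is dominated by an efficient vertex. Hence the uniform weight has OS loss $0$ in the third case.

(2) Let $\X'\in\Gamma$ be unbalanced. Choose $v'\in V(\X')$ such that $\mathbf 1\notin C(v')$, and a rational point $q\in\inte C(v')$. Enlarge $J$ to contain the entries of $q$. To the instance above, add a tuple $I'$ of new indices, impose $\|\hat\theta_{I'}-q\|_\infty<1$, and place $(\X',v')$ on $I'$. A satisfiable formula still gives a realizable instance, with $\theta_{I'}=q$.

Conversely, let $\theta$ fit the instance. Then $\mu\ge0$ by (a). If $\mu=0$, the weak forms of the new inequalities \eqref{eq:impose} give $\theta_{I'}=\theta_o\mathbf 1$. Since $\theta_{I'}\in C(v')$, we obtain
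\begin{equation}
\label{eq:collapse}
\mu=0\quad\Longrightarrow\quad\theta_o=\theta_{o'}=0.
\end{equation}
A positive fitting weight therefore has $\mu>0$, and Step 4 yields a satisfying assignment.

(3) Use the instance of (2) with $\X=\X'=\T$. In Step 3, only finitely many pairs of a gadget and its terminal values occur, and we fix one extension for each pair. The resulting weights are then bounded by a constant $A$ independent of the formula.

The observation $(\T,(1,1,0))$ placed on $(f,g,i)$ implements $\theta_i<\theta_f+\theta_g$ on all positive triples. Put $(f_0,g_0):=(o,o')$ and choose $L\ge1$ with $(3/2)^L\ge A$. Add new indices $f_j,g_j$ for $j=1,\dots,L$, and observations implementing
\[
\theta_{f_j}<\theta_{f_{j-1}}+\theta_{g_{j-1}},\qquad
\theta_{g_j}<\theta_{f_{j-1}}+\theta_{g_{j-1}},\qquad
\theta_i<\theta_{f_L}+\theta_{g_L},
\]
the last for every old index $i$. The values $\theta_{f_j}=\theta_{g_j}=(3/2)^j$ for $j\ge1$ preserve realizability for satisfiable formulas. If a fitting weight has $\mu=0$, then \eqref{eq:collapse} and the weak forms of these inequalities give $\theta=0$. Hence every fitting weight in $\Delta^{d-1}$ has $\mu>0$ and yields a satisfying assignment. \qed

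\section{Proofs for the tractable cases}
\label{app:easy}

\subsection{Proof of Theorem~\ref{thm:main}(1)}

Regard all regions as placed in $\R^d$, and put $K^n:=K(\X^n,x^n)$. If some $K^n$ is empty, there is no consistent weight. Otherwise, each $K^n$ is a full-dimensional convex polyhedral cone. Its boundary lies in the coordinate hyperplanes and the hyperplanes $(v-w)^\perp$ with distinct $v,w\in V(\X^n)$. Hence $K^n$ is the intersection of $\R^d_{\ge0}$ with those halfspaces $\ip\theta{v-w}\ge0$ that contain it. These halfspaces can be identified by linear programming over the cones $C(u)$ with $u\ge x^n$.

Every positive consistent weight lies in $\bigcap_n\inte K^n$. Conversely, every point of this open set that avoids the hyperplanes $(v-w)^\perp$ is consistent. Linear programming finds a point of the open set if there is one. Adding $(\epsilon,\epsilon^2,\dots,\epsilon^d)$, for a sufficiently small rational $\epsilon>0$ of polynomial bit length, moves it off these hyperplanes and keeps it in the set. \qed

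\subsection{Proof of Lemma~\ref{lem:substitutes}}

(1) By Remark~\ref{rem:cones}, each edge of the optimal face at a positive weight $\theta$ gives an edge direction orthogonal to $\theta$. Its orthogonal complement is one of the hyperplanes $\theta_i=\lambda\theta_j$. At a generic weight, the optimal face is therefore a point. A unique maximizer is locally constant, and hence constant on a chamber.

(2) Translate $\theta$ and $\theta'$ by the same small vector so that they stay in their chambers and the segment between them meets the hyperplanes one at a time. At a crossing point, all edges of the optimal face are normal to the same hyperplane, so this face is a point or a segment. Suppose that the maximizer changes there from $v$ to $w\ne v$ as we move toward $\theta'$. Then $a:=w-v$ is an edge direction and $\ip{\theta'-\theta}a>0$. If $a_i>0$, the only other nonzero entry $a_j$ is negative, and
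\[
\ip{\theta'-\theta}a=(\theta_j'-\theta_j)a_j\le0,
\]
a contradiction. Thus the $i$th entry of the maximizer never increases along the segment. \qed

\subsection{Proof of Theorem~\ref{thm:ascending}}

Call $\theta$ a \emph{grid point} if $\theta_i=\omega^ig_i$ with $g_i\in G$ for all $i$.

\emph{Step 1 (grid points are generic).}
Suppose that $\theta_i=\lambda\theta_j$ with $i\ne j$. Then $\omega^m$ is a product of at most $2d-1$ elements of $\Lambda$, for some integer $m\equiv i-j\pmod d$. In particular $m\ne0$, so the reduced denominator of $\omega^m$ is at least $d^2H^{2d}$. That of the product is at most $H^{2d-1}$, a contradiction.

\emph{Step 2 (every chamber contains a grid point).}
Draw an arc $j\to i$ with label $\lambda\in\Lambda$ whenever $i\neq j$ and $\theta_i>\lambda\theta_j$ holds on the chamber. Since $\Lambda$ is closed under inversion, these inequalities define the chamber. The product of the labels on a simple cycle is less than $1$ and has denominator at most $H^d$, so it is at most $1-H^{-d}$.

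Give each arc the gain $\omega^d\lambda$. Since $\omega^{d^2}\le\exp(H^{-d})$, the gains on a simple cycle have product at most $1$. Let $g_i$ be the largest product of gains on a walk ending at $i$, with the empty walk allowed. It is attained on a simple path, so $g_i\in G$. Each arc satisfies $g_i\ge\omega^d\lambda g_j$, and therefore
\[
\omega^ig_i\ge\omega^{d+i-j}\lambda\,\omega^jg_j>\lambda\,\omega^jg_j.
\]
Thus this grid point lies in the chamber.

\emph{Step 3 (correctness).}
By Step 1 and Lemma~\ref{lem:substitutes}(1), every returned weight is consistent. Suppose that a consistent weight exists. Then a generic one exists, its whole chamber is consistent, and Step 2 gives a consistent grid point $\theta^\circ$.

We show that $\theta\le\theta^\circ$ throughout the run. This holds initially. If it holds and $\theta_i=\theta_i^\circ$, then Lemma~\ref{lem:substitutes}(2) gives
\[
x_i^*(\theta,\X^n)\ge x_i^*(\theta^\circ,\X^n)\ge x_i^n\qquad\text{for all }n.
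\]
Hence the selected component always has $\theta_i<\theta_i^\circ$. The algorithm does not report failure, and the update preserves $\theta\le\theta^\circ$.

In any run, each $g_i$ increases at most $|G|-1$ times, and each test of the loop condition takes at most $N$ oracle calls. This gives termination and the stated counts. The bound on the bit length follows from \eqref{eq:grid}.

\emph{Step 4 (M$^\natural$-convex sets).}
We use the following criterion: if the maximizer over $\X$ is unique at all generic weights, then $\X$ is substitutable with exchange rates in $\Lambda$. Indeed, an edge with direction $a$ is optimal on a relatively open set of positive weights in $a^\perp$. This set is covered by the finitely many hyperplanes $\theta_i=\lambda\theta_j$, so $a^\perp$ is one of them.

Let $\X$ be M$^\natural$-convex and let $\theta$ be positive with distinct entries. Suppose that $x,y$ are maximizers with $x_i>y_i$. By the exchange axiom \citep{murota}, either $y+e_i\in\X$, or both $x-e_i+e_j$ and $y+e_i-e_j$ lie in $\X$ for some $j\neq i$. In either case one of these points is strictly better, a contradiction. The criterion thus applies with $\Lambda=\{1\}$. \qed

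\section{Proof of Theorem~\ref{thm:mpg}}
\label{app:mpg}

An \emph{additive system} on $D$ real variables consists of constraints $t_i\ge c+\min_{j\in S}t_j$, where $c$ is an integer given in binary and $1\le|S|\le2$. Up to a change of sign, this is the max-atom problem. Deciding its solvability is polynomial-time equivalent to mean payoff games \citep{mss,bezem}. We may assume $i\notin S$. Indeed, if $i\in S$, then either $c\le0$ and the constraint is vacuous, or $c>0$ and $i$ can be deleted from $S$. If $S$ becomes empty, the system is unsolvable.

A \emph{multiplicative system} on positive variables consists of constraints $\theta_i>\lambda\min_{j\in S}\theta_j$, with rational $\lambda>0$ and $S$ as above.

\emph{Step 1 (the two kinds of systems are equivalent).}
A \emph{selection} chooses one $j\in S$ for each constraint and draws an arc $j\to i$. An additive system is solvable exactly when some selection has $\sum c\le0$ on every simple cycle. A multiplicative system is solvable exactly when some selection has $\prod\lambda<1$ on every simple cycle. It suffices to convert the labels so that these conditions agree cycle by cycle.

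Given integer labels, put $A:=1+\max|c|$, $M:=4D^2A^2$, and $\lambda:=1+(c-1/(2D))/M$. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$, a simple cycle of length $l$ satisfies
\[
\Bigl|M\sum\ln\lambda-\Bigl(\sum c-\frac l{2D}\Bigr)\Bigr|\le\frac1{4D}.
\]
As $\sum c$ is an integer and $1\le l\le D$, we have $\prod\lambda<1$ exactly when $\sum c\le0$.

Given rational labels with numerators and denominators at most $H\ge2$, put $M:=2DH^D$. Compute integers $c$ with $M\ln\lambda<c<M\ln\lambda+2$, which requires polynomially many bits of $\ln\lambda$. If $\prod\lambda\ge1$ on a simple cycle, then $\sum c>0$. If $\prod\lambda<1$, then $\prod\lambda\le1-H^{-D}$, and so $\sum c<-MH^{-D}+2D=0$.

A decision procedure also finds solutions. Fix the selection one constraint at a time, and solve the remaining linear system.

\emph{Step 2 (from multiplicative systems to fractional knapsack).}
For a constraint $\theta_i>\lambda\min_{j\in S}\theta_j$, take the region on the indices $\{i\}\cup S$ defined by
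\[
0\le\lambda y_i\le1,\qquad 0\le y_j\le1\quad(j\in S),\qquad \lambda y_i+\sum_{j\in S}y_j\le|S|,
\]
and the action $e_i/\lambda$. Suppose that the numbers $\theta_i/\lambda$ and $\theta_j$ $(j\in S)$ are positive and distinct. Then the unique maximizer fills every item except the one with the smallest of these numbers. It dominates the action exactly when the constraint holds. Both the solution set and the set of positive consistent weights are open, so the system is solvable exactly when the instance is realizable. These regions are substitutable by the criterion in the proof of Theorem~\ref{thm:ascending}.

\emph{Step 3 (from substitutable regions to multiplicative systems).}
We may assume $d\ge2$. Let $\Lambda$ contain the exchange rates of the instance. Fix a placed observation $(\X,x)$ and a component $i$. For $v\in V(\X)$ and $j\ne i$, linear programming computes
\[
\nu_{vj}:=\inf\{\theta_i/\theta_j\mid\theta\in\inte C(v)\}.
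\]
We claim that a generic $\theta$ has $x_i^*(\theta,\X)\ge x_i$ if and only if
\begin{equation}
\label{eq:minmax}
\text{some }v\in V(\X)\text{ with }v_i\ge x_i\text{ satisfies }\theta_i>\nu_{vj}\theta_j\text{ for all }j\ne i.
\end{equation}
For necessity, take $v=x^*(\theta,\X)$ and use that $\inte C(v)$ is open. For sufficiency, choose for each $j\ne i$ a point $\theta^j\in\inte C(v)$ with $\theta^j_i=\theta_i$ and $\theta^j_j>\theta_j$. The positive boundary points of $C(v)$ are not generic. Hence, within the positive orthant, $\inte C(v)$ is defined by inequalities of the form $\theta_l>\lambda\theta_m$, and it is closed under componentwise maximum. It therefore contains $\theta':=\max_j\theta^j$, which has $\theta'_i=\theta_i$ and $\theta'_j>\theta_j$ for $j\ne i$. A small change in the entries $j\ne i$ makes $\theta'$ generic. Lemma~\ref{lem:substitutes}(2) now gives $x_i^*(\theta,\X)\ge v_i\ge x_i$.

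Some efficient vertex has $v_i\ge x_i$, because one of them is optimal for the weight $e_i$. For each such $v$, introduce a positive variable $\zeta_v$. Then \eqref{eq:minmax} is expressed by the constraints $\zeta_v>\nu_{vj}\theta_j$, for all $v,j$ with $\nu_{vj}>0$, together with $\theta_i>\min_v\zeta_v$. Further variables split this minimum into minima of two terms. Doing so for all observations and components gives a multiplicative system of polynomial size. A generic weight extends to a solution exactly when it is consistent. The solution set is open, so any solution can be made generic by the perturbation used in Appendix~\ref{app:easy}. \qed

\section{Proofs for the generalization error and the examples}
\label{app:consequences}

\subsection{Proof of Corollary~\ref{cor:learning}}

Let $\kappa\ge2$ bound the total number of vertices of the polytopes forming any one region of $\Gamma$. Theorem~6.3 of \citet{kitaoka} states that, for $N\ge d$ and with probability at least $1-\beta$, every weight consistent with $N$ i.i.d.\ observations satisfies
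\[
\mathrm{GE}(\theta)\le\frac2N\Bigl(d\log_2\frac{2\mathrm eN\kappa^2}d+\log_2\frac2\beta\Bigr).
\]
In cases (1) and (2), it thus suffices to solve $\OIO(\Gamma)$ on a sample of polynomial size.

For case (3) we follow \citet{pv}. Given an instance, run the learner within its time bound on the uniform distribution over the $N$ observations. Accept if it returns a weight inconsistent with fewer than $\varepsilon_\Gamma N$ of them. This solves the gap problem of Theorem~\ref{thm:main}(3) with one-sided error. \qed

\subsection{Proof of Proposition~\ref{prop:improper}}

\citet{kv} showed the following. If the output of a polynomial-size deterministic automaton on binary words of length $n$ can be learned from random examples in polynomial time, under every distribution, with accuracy $2/3$ and any polynomial-time hypothesis, then Blum integers can be factored in probabilistic polynomial time.

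Let $Q$ be the state set of such an automaton. Form a layered digraph with a source $(0,q_0)$ for the initial state, nodes $(l,q)$ for $1\le l\le n$ and $q\in Q$, two label nodes, and a sink. Join any two nodes in consecutive layers by two arcs, marked $0$ and $1$. Join every $(n,q)$ to both label nodes, and both label nodes to the sink. For a word $w$, keep between layers $l-1$ and $l$ only the arcs marked $w_l$.

Split every inner node into an entrance and an exit joined by an edge, and turn each arc into an edge from an exit to an entrance. The perfect matchings of this bipartite graph correspond to the source--sink paths. Give each of the $d$ possible edges its own component. Let $\theta^*$ be proportional to $d+1$ on the arcs that agree with a transition or an output of the automaton, and to $d$ elsewhere. Every optimal matching is then perfect, and the unique optimal one corresponds to the run on $w$.

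Let the agent's action consist of the last arc of this run. The distribution of observations is realizable, and an observation can be built from $w$ and its label alone. A matching contains at most one edge at the sink, so a rule that dominates the action predicts the label. \qed

\subsection{Proof of Theorem~\ref{thm:packing}}

Identify sets $S$ with their indicator vectors $\mathbf 1_S$. The efficient vertices of a packing region $\X$ are its maximal sets. Hence $\theta\in K(\X,x)$ exactly when some maximizer contains $x$.

\emph{Step 1 (substitutable regions).}
The independent sets of a matroid form an M$^\natural$-convex set, which is substitutable. Conversely, a substitutable packing region has no exchange rate other than $1$. By Lemma~\ref{lem:substitutes}(1), its maximizer for a positive weight with distinct entries depends only on the order of the entries. For the entries $2^k,2^{k-1},\dots,2$ in that order, the maximizer is the greedy solution. Thus the greedy algorithm is optimal for all positive weights with distinct entries, and by continuity for all weights. The region is therefore a matroid \citep{edmonds}.

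\emph{Step 2 (weight-convex regions).}
In a bundle region, $K(\X,x)$ is defined by the inequalities $\ip\theta{\mathbf 1_B}\ge\ip\theta{\mathbf 1_{B'}}$, where $B$ is a bundle meeting $x$ and $B'$ belongs to the same group. This set is convex.

Conversely, let $\X$ be weight-convex. On the elements occurring in feasible sets, form the graph whose edges are the infeasible pairs. The convex cone $K_i:=K(\X,e_i)$ contains $e_j$ for every non-neighbor $j$ of $i$. If a feasible set $S$ contains no neighbor of $i$, then $\mathbf 1_S\in K_i$, so $S\cup\{i\}$ is feasible. By induction, the feasible sets are exactly the stable sets of the graph. It remains to show that every connected component is complete multipartite, since its parts then serve as bundles.

Otherwise, some component contains a vertex $i$ and an edge $jl$ whose ends both have distance at least $2$ from $i$. We may assume that $j$ has distance exactly $2$: if its distance is larger, take instead the third edge of a shortest path from $i$ to $j$. Let $m$ be a common neighbor of $i$ and $j$. Then $e_m+e_j\in K_i$, because $\{i,j\}$ is optimal for this weight. Likewise $e_l\in K_i$, and $e_m+e_l\in K_i$ if $m$ and $l$ are adjacent. Hence $K_i$ contains $2e_m+e_j+e_l$ if $m$ and $l$ are adjacent, and $e_m+e_j+e_l$ if they are not. In both cases the optimal value is at least $2$, whereas feasible sets containing $i$ have value at most $1$. This is a contradiction.

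\emph{Step 3 (part (1)).}
For matroids, Algorithm~\ref{alg:ascending} solves $\OIO(\Gamma)$. The uniform weight has OS loss $0$ because every independent set extends to a base, as observed by \citet{kitaoka}.

For bundle regions, oracle calls at the weights $e_i$ and $e_i+e_j$ reveal the groups and bundles. The OS loss is the sum, over the bundles $B$ meeting the action, of $\max_{B'}\ip\theta{\mathbf 1_{B'}-\mathbf 1_B}$, where $B'$ ranges over the group of $B$. Its mean is minimized by a linear program. A consistent weight is found by solving the inequalities of Step 2 strictly for $B'\ne B$ and $\theta>0$, and perturbing as in Appendix~\ref{app:easy}.

\emph{Step 4 (part (2)).}
The first claim follows from Steps 1 and 2 and Theorem~\ref{thm:main}(3). For the second, by Theorem~\ref{thm:os}(3) it suffices to show that $\Gamma$ contains $\T$ up to the order of coordinates. This is standard, and we include the argument.

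Take a non-matroid in $\Gamma$ with the fewest elements. It has feasible sets $S,S'$ with $|S'|=|S|+1$ such that no element of $S'\setminus S$ can be added to $S$. Then $S\ne\emptyset$. Also $S\cap S'=\emptyset$, since fixing a common element to $1$ would give a smaller non-matroid. Choose $i\in S$. Fixing $i$ to $0$ gives a matroid, so $(S\setminus\{i\})\cup\{j,l\}$ is feasible for two elements $j,l\in S'$. Fix $S\setminus\{i\}$ to $1$, and all remaining elements except $j,l,i$ to $0$. The resulting minor is $\T$. \qed

\subsection{Verification of Table~\ref{tab:examples}}

The first two rows follow from Theorems~\ref{thm:ascending} and~\ref{thm:packing}. Consider fractional knapsack with sizes $p_i$, or scheduling without release times with lengths $p_i$. The optimum is unique whenever the ratios $\theta_i/p_i$ are positive and distinct, by the greedy rule and the rule of \citet{smith}, respectively. The regions are therefore substitutable with exchange rates among the $p_i/p_j$, and Theorem~\ref{thm:ascending} applies. The fifth row is Theorem~\ref{thm:mpg}.

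The remaining rows follow from Theorem~\ref{thm:main}(3). For 0-1 knapsack, use Example~\ref{ex:knapsack}. In the multi-cover problem of \citet{kitaoka} with depth one and one selected paper, the feasible sets are the subsets of the papers' word sets. The word sets $\{1,2\},\{3\}$ give $\T$, and $\{1,2\},\{1,3\},\{2,3\}$ give $\U$. The matchings of a path with four edges form neither a matroid nor a bundle region.

In scheduling, an action is the negative of the vector of completion times. We allow idle time and use the horizon $5$. For release times $(0,1,1)$ and lengths $(2,1,1)$, the six job orders give the earliest completion times
\[
(2,3,4),\quad(5,2,3),\quad(2,4,3),\quad(5,3,2),\quad(4,2,5),\quad(4,5,2).
\]
At $\theta=(5,8,7)$ their costs are $62,62,63,63,71,74$. Hence $(3,-1,-1)$ is an edge direction, and this region is not substitutable. For three unit jobs released at time $0$, the action $x=-(2,3,4)$ is dominated by exactly those efficient schedules in which job $1$ is not last. Thus $K(\X,x)=\{\theta\ge0\mid\theta_1\ge\min(\theta_2,\theta_3)\}$, and this region is not weight-convex.

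\end{document}
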